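# Iterate Averaging: What Is the Exact Price of a Universal Stepsize?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lakshminarayanan and Szepesvári showed that averaged linear stochastic approximation has no universal constant stepsize for bounded Hurwitz problems. Whatever the stepsize $\alpha$, some scaled rotation makes the iterates and their uniform average diverge exponentially. We ask whether a different average *of the same iterates* can succeed, and at what cost. For additive noise we answer this exactly. An explicit convex average makes every stepsize universal for bounded Hurwitz problems, and has a dimension-free $C/t$ worst-case squared residual on monotone ones. If the eigenvalues are only known to lie in a set $\Lambda$, the best universal weights have $1/\eta$ times the Polyak–Ruppert error. Here $\eta$ is the probability that a Brownian excursion from $1$ to $\infty$ outside the unit disc avoids $1-\alpha\Lambda$. This factor is paid on every noisy instance, including the stable ones. For rotations of norm at most one, $\eta=1-\alpha/\pi+o(\alpha)$ as $\alpha\to0$, and $\eta=4/(3\sqrt3\,\alpha)$ for $\alpha\ge2$.

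## 1 Introduction

Linear stochastic approximation (LSA) solves $A\theta_*=b$ from noisy observations $(A_t,b_t)$ through the recursion

$$\theta_t=\theta_{t-1}+\alpha(b_t-A_t\theta_{t-1}).\tag{1}$$

Suppose that $A_t=A$ and that the $b_t$ are i.i.d. with covariance $\Sigma$. If $I-\alpha A$ has spectral radius below one, the uniform average of the iterates has mean squared error (MSE) asymptotic to $\operatorname{tr}(A^{-1}\Sigma A^{-\top})/t$ [12]. We call this the Polyak–Ruppert error.

Motivated by the least-squares result of Bach and Moulines [2], Lakshminarayanan and Szepesvári [8] posed two questions about a class of problems. Does one *universal* stepsize work throughout the class? Is the worst-case error, in a suitable norm, at most $C/t$? Their counterexample to the first is the class ROT of bounded $2\times2$ Hurwitz matrices that are multiples of rotations. For every $\alpha>0$, the recursion diverges exponentially on some member of ROT.

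This settles the matter for uniform weights. But a divergent trajectory still carries information about $\theta_*$. We therefore leave (1) untouched and ask:

*Can weights fixed in advance make a given stepsize universal, and how much statistical efficiency must they give up?*

Our results are as follows.

1. **Universal Stepsizes** (Section 3): With weights proportional to Poisson tail probabilities, every stepsize is universal for bounded Hurwitz problems with additive noise. On monotone problems, which include ROT, both questions of [8] then have a positive answer (Theorem 1).

2. **Instance Dependent Bounds** (Section 4): For classes defined by a set of eigenvalues, we determine the optimal constant in front of $1/t$. One rule attains it on all instances at once (Theorem 2), and no universal rule beats it on any noisy instance (Theorem 3). In the worst case over dimensions, data-dependent weights do no better (Theorem 4).

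3. **Problem Landscape** (Section 5): We evaluate the constant for ROT and show that the right half-plane is the widest cone of eigenvalues that permits the rate $1/t$ (Theorem 5). We also show that the restriction to additive noise cannot be dropped (Proposition 6).

Earlier work is discussed in Section 6, and the proofs are in the appendices.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb D$ for the *closed* unit disc. A matrix $A$ is *Hurwitz* if its eigenvalues have positive real parts, and *monotone* if $A+A^\top\succeq0$. We put $\operatorname{rot}(u+iv)=\begin{bmatrix}u&v\\-v&u\end{bmatrix}$. These matrices add and multiply like complex numbers. A subset of $\mathbb C$ is *symmetric* if it is closed under conjugation.

## 2 Problem Setup and Examples

Except in Proposition 6, we use the noise model of the classes ROT, SPD and SPDSN of [8].

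**Assumption 1.** *The matrix $A_t=A\in\mathbb R^{d\times d}$ is nonrandom and nonsingular. The vectors $b_t$ are i.i.d. with mean $b$ and finite covariance $\Sigma$.*

An *instance* $P$ consists of $A$ and the law of $b_t$. We write $V_P=\operatorname{tr}(A^{-1}\Sigma A^{-\top})$.

An *averaging rule* specifies, for each $t$, nonrandom real weights $w_0,\dots,w_t$ that sum to one, and outputs $\hat\theta_t=\sum_{s=0}^tw_s\theta_s$. We suppress the dependence of the weights on $t$. The rule is *convex* if the weights are nonnegative. Its error is

$$\varepsilon_t(P)=\sup_{\|\theta_0-\theta_*\|\le1}\mathbf E\|\hat\theta_t-\theta_*\|^2 .$$

Let $Z=I-\alpha A$, $e_t=\theta_t-\theta_*$ and $\xi_t=b_t-b$, so that $e_t=Ze_{t-1}+\alpha\xi_t$. Define

$$W_s(z)=\sum_{k=s}^tw_kz^{k-s},\qquad W=W_0,\qquad W_{t+1}=0 .$$

Unrolling the recursion gives

$$\hat\theta_t-\theta_*=W(Z)e_0+\alpha\sum_{s=1}^tW_s(Z)\xi_s,\tag{2}$$

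$$\varepsilon_t(P)=\|W(Z)\|^2+\alpha^2\sum_{s=1}^t\|W_s(Z)\Sigma^{1/2}\|_F^2 .\tag{3}$$

An *eigenvalue set* is a nonempty symmetric set $\Lambda\subset\mathbb C\setminus\{0\}$ that is a countable union of compact sets. The class $\mathcal P(\Lambda)$ contains all instances, of any dimension, whose matrix has its eigenvalues in $\Lambda$.

**Definition 1.** *A rule makes $\alpha$* universal *for $\Lambda$ if $\varepsilon_t(P)\to0$ for every $P\in\mathcal P(\Lambda)$.*

This is the instance-wise sense in which Theorems 4 and 5 of [8] use the word.

**Example 1** (Rotations and games). Let $\Lambda_L=\{\lambda:\operatorname{Re}\lambda>0,\ |\lambda|\le L\}$. The class ROT consists of noiseless instances with $A=\operatorname{rot}(\lambda)$, $\lambda\in\Lambda_L$. Over this class, the spectral radius of $Z$ has supremum $\sqrt{1+\alpha^2L^2}>1$. In the limiting case $\operatorname{Re}\lambda=0$, recursion (1) is simultaneous gradient descent-ascent on a bilinear game.

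**Example 2** (Off-policy value estimation). Apply TD(0) with discount $\gamma$ to repeated transitions from feature $1$ to feature $2$, with noisy rewards [16, Section 11.2]. Then $A=1-2\gamma$. For $\gamma>1/2$ the iterates diverge at every positive stepsize.

## 3 Universal Stepsizes from Convex Weights

Fix any $\alpha,L>0$. Let $\rho=\sqrt{1+\alpha^2L^2}$, and let $c\in(0,1)$ solve $ce^{1-c}=1/\rho$. Then $c\ge1/(e\rho)$, and $c=1-\alpha L+O(\alpha^2L^2)$ as $\alpha L\to0$. The *Poisson rule* uses the weights

$$w_s\propto\mathbf P(N>s),\quad 0\le s\le t,\qquad N\sim\text{Poisson}(c(t+1)).$$

**Theorem 1.** *The Poisson rule has the following properties.*

*(i) If $A$ is monotone and $\|A\|\le L$, then for all $t\ge0$ and all $\theta_0$,*

$$\mathbf E\|A\hat\theta_t-b\|^2\le\frac{400}{c^2}\left\{\frac{\|\theta_0-\theta_*\|^2}{\alpha^2(t+1)^2}+\frac{\operatorname{tr}\Sigma}{t+1}\right\}.$$

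*(ii) For every $P\in\mathcal P(\Lambda_L)$, we have $t\,\varepsilon_t(P)\to V_P/c$.*

The bound in (i) involves neither the dimension nor the conditioning of $A$. The reason it can hold is that $\mathbf E[Z^N]=e^{-c(t+1)\alpha A}$. Mixing the unstable discrete dynamics over a Poisson time reproduces the stable continuous flow.

Part (ii) shows that this rule pays a factor $1/c>1$. We next determine how much of this is unavoidable.

## 4 Instance Dependent Bounds

Let $R$ be a three-dimensional Bessel process and $Y$ an independent real Brownian motion, both started at $0$. The process

$$X_u=\exp(R_u+iY_u),\qquad u\ge0,$$

is, up to a time change, planar Brownian motion started at $1$ and conditioned never to return to $\mathbb D$.

**Definition 2.** *For a countable union $E$ of compact subsets of $\mathbb C$, let*

$$\eta(E)=\mathbf P(X_u\notin E\text{ for all }u>0).$$

*Given $\Lambda$ and $\alpha$, we write $\eta=\eta(1-\alpha\Lambda)$.*

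Stable eigenvalues have no effect on $\eta$, since they correspond to points of $\mathbb D$. We use the convention $1/0=\infty$.

**Theorem 2.** *(i) If $\eta>0$, there is a rule such that*

$$\limsup_{t\to\infty}\ t\,\varepsilon_t(P)\le V_P/\eta\qquad\text{for every }P\in\mathcal P(\Lambda).$$

*(ii) For any sequence $\omega_t\to\infty$, there is a single rule such that $\varepsilon_t(P)=O(\omega_t/t)$ for every $\alpha>0$ and every instance $P$.*

Thus rates arbitrarily close to $1/t$ need no assumption beyond nonsingularity. The next result shows that the rate $1/t$ itself requires $\eta>0$, and that the constant in (i) is exact.

**Theorem 3** (Lower Bound). *Suppose that a rule has $\varepsilon_t\to0$ on the noiseless instances $A=\operatorname{rot}(\lambda)$, $\lambda\in\Lambda$. Then for every instance $P$ with $\Sigma\ne0$, whether or not it belongs to $\mathcal P(\Lambda)$,*

$$\liminf_{t\to\infty}\ t\,\varepsilon_t(P)\ge V_P/\eta .$$

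*If $\eta>0$ and $t\,\varepsilon_t(P)\to V_P/\eta$ for one such $P$, then*

$$\sum_{s=0}^t\Big|w_s-\frac{\mathbf 1\{s\le\eta t\}}{\eta t}\Big|\to0 .$$

An optimal rule therefore averages the *first* $\eta t$ iterates almost uniformly. The later iterates receive vanishing total weight, and serve to cancel the exponentially large error of that average.

One might hope to avoid the loss by choosing the weights after seeing the data. Any such method has error at least the distance from $\theta_*$ to the affine hull of the iterates. Define

$$\Delta_t(\Lambda)=\sup\ \mathbf E\operatorname{dist}\big(\theta_*,\operatorname{aff}\{\theta_0,\dots,\theta_t\}\big)^2 .$$

The supremum is over $P\in\mathcal P(\Lambda)$ with $A$ normal and $V_P\le1$, and over $\|e_0\|\le1$.

**Theorem 4.** *If $\Lambda$ is compact, then $t\,\Delta_t(\Lambda)\to1/\eta$.*

In this worst case, even weights chosen with knowledge of $\theta_*$ pay the same factor.

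## 5 Problem Landscape

**Theorem 5.** *(i) Let $\Lambda=\Lambda_L$ and $a=\alpha L$. Then $\eta>0$, $\eta\ge1-2a/\pi$, and*

$$\eta=1-\frac a\pi+o(a)\quad(a\to0),\qquad\qquad\eta=\frac4{3\sqrt3\,a}\quad(a\ge2).$$

*Adding the nonzero imaginary numbers of modulus at most $L$ to $\Lambda$ does not change $\eta$.*

*(ii) If $\Lambda$ contains a segment $\{r\lambda:0<r\le1\}$ with $\operatorname{Re}\lambda<0$, then $\eta=0$ for every $\alpha$.*

*(iii) If $\Lambda$ is a compact subset of $\mathbb R\setminus\{0\}$, then $\eta>0$ for every $\alpha$.*

By (i), universality on ROT is cheap. At $\alpha L=0.1$ it raises the MSE by less than $7\%$. At $\alpha L=2$, where iterates can more than double in each step, the factor is $3\sqrt3/2\approx2.6$.

Now let $\Lambda$ be bounded and closed under multiplication by $r\in(0,1]$. By (i) and (ii), the rate $1/t$ is attainable throughout $\mathcal P(\Lambda)$ if and only if $\Lambda$ lies in the closed right half-plane. The Hurwitz condition thus reappears as a threshold for the rate, although convergence does not need it. Part (iii) gives the rate $1/t$ in Example 2, with one rule for all $\gamma\in[\gamma_0,1]$, for any $\gamma_0>1/2$.

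These results rely on cancellation between large iterates, so they assume exact arithmetic. Noise that grows with the iterates can destroy the cancellation.

**Proposition 6.** *Let $|1-\alpha\lambda|>1$ and $A_t=\operatorname{rot}(\lambda+\sigma(\chi_t+i\chi_t'))$, where $\sigma>0$ and $\chi_t,\chi'_t$ are independent uniform signs. Let the $b_t$ be i.i.d., independent of the signs, with covariance $\sigma_b^2I\neq0$. Then $\varepsilon_t$ is bounded away from zero, uniformly over $t$ and over all averaging rules.*

## 6 Related Work

**Averaged LSA:** The constant-stepsize guarantees of [2, 8, 12], and the recent universal-stepsize bounds for TD(0) of Kobeissi and Berthier [7], concern stable recursions. The closest result to Theorem 1 is due to Mou et al. [10], who obtain the rate $1/t$ when eigenvalues may lie on the imaginary axis. They allow multiplicative noise, but prevent divergence by tying the stepsize to the horizon, at order $t^{-1/2}$. Under additive noise, Theorem 1 allows any constant stepsize. Theorems 2 and 3 give the optimal constant and also cover eigenvalues with negative real part.

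**Changing the recursion:** Rotational instability can be removed by extragradient steps [9], momentum [1] or negative stepsizes [15]. Our lower bounds do not apply to these methods. They describe what averaging alone can do. Theorem 4 does cover adaptive extrapolation [14] when it is applied to the trajectory of (1) without restarts.

**Summability:** Summing divergent *noiseless* iterations is classical. The Poisson weights are those of Borel's integral method [5], truncated and normalized. For semi-iterative methods, the optimal geometric rate is determined by the value of a Green's function [4]. With noise, the unit disc joins the spectrum, the point $1$ lies on the boundary, and a normal derivative takes the place of that value.

**Potential theory:** Normal derivatives of Green's functions govern sharp Bernstein inequalities (Nagy and Totik [11]) and Christoffel functions (Totik [17]). Lemma 9 is a variant of the touching-lemniscate theorem of [11], and its use follows their polynomial inverse image method. We prove it because we need real coefficients and arbitrary compact sets. The interpretation of such derivatives as excursion probabilities is also known; see Virág [18].

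**Conclusion:** Under additive noise, the failure on ROT is a failure of uniform weights. Every stepsize can be made universal, and the exact price is $1/\eta$. The optimal rule is constructed asymptotically and may have negative weights. For convex rules on $\Lambda_L$, we have shown only that the best factor lies between $1/\eta$ and $1/c$.

## A Proofs for Section 3

### A.1 A formula for the asymptotic error

**Lemma 7.** *Let $U\subset\mathbb C$ be open and $E\subset U\setminus\{1\}$ compact. Suppose that a rule satisfies $|(1-z)W(z)|\le C/t$ on $\mathbb D\cup U$ for large $t$, and that $t\sum_sw_s^2\to\kappa<\infty$. Then $t\,\varepsilon_t(P)\to\kappa V_P$ whenever the eigenvalues of $Z$ lie in $E$.*

*The convergence is uniform over such instances with bounded $V_P$, provided that either $d$ and $\|Z\|$ are bounded or $Z$ is normal.*

*Proof.* Put $H(z)=(1-z)W(z)$ and $D(\zeta,z)=(H(\zeta)-H(z))/(\zeta-z)$. Since $\sum_{s=1}^tW_s(z)\zeta^{s-1}=(W(\zeta)-W(z))/(\zeta-z)$, we have the polynomial identity

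$$\sum_{s=1}^t(1-z)W_s(z)\zeta^{s-1}=W(\zeta)+D(\zeta,z).\tag{4}$$

Choose $r>0$ such that the closed $2r$-neighbourhood of $E$ lies in $U\setminus\{1\}$. Let $|\zeta|=1$ and $\operatorname{dist}(z,E)\le r$. Then $|D(\zeta,z)|\le2C/(rt)$. This is immediate if $|\zeta-z|\ge r$. Otherwise it follows from the maximum principle on the disc of radius $r$ about $z$. Also $|W(z)|\le C/(rt)$.

Hence $\|D(\zeta,Z)\|$ and $\|W(Z)\|$ are $O(1/t)$, uniformly as claimed. For normal $Z$ this is the spectral theorem. In the other case, use Cauchy's formula on a fixed contour around $E$, on which the resolvents are uniformly bounded by compactness.

Now substitute $z=Z$ in (4) and multiply on the right by $A^{-1}\Sigma^{1/2}$. Parseval's identity in $\zeta$ and the triangle inequality give

$$\Big(\alpha^2\sum_{s=1}^t\|W_s(Z)\Sigma^{1/2}\|_F^2\Big)^{1/2}=\sqrt{V_P}\,\Big\{\Big(\sum_sw_s^2\Big)^{1/2}+O(1/t)\Big\}.$$

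The claim follows from (3). ∎

### A.2 Proof of Theorem 1

Let $n=t+1$ and $M=\min(N,n)$. Then $w_s=\mathbf P(M>s)/\mathbf EM$. The inequality $M\ge N-N(N-1)/(2n)$ gives $\mathbf EM\ge cn/2$.

Let $S=\{z:\operatorname{Re}z\le1,\ |z|\le\rho\}$. Since $\rho e^{1-c}=1/c$,

$$\mathbf E[\rho^N;N>n]\le\mathbf E\big[\rho^Ne^{(1-c)(N-n)}\big]=e^{-(1-c)n}\,\mathbf E[c^{-N}]=1 .$$

For $z\in S$ we have $|\mathbf Ez^N|=e^{cn(\operatorname{Re}z-1)}\le1$. Therefore $|\mathbf Ez^M|\le1+2\mathbf E[\rho^N;N>n]\le3$.

Summing a geometric series gives, for $0\le s\le t$,

$$(\mathbf EM)(1-z)W_s(z)=\mathbf E[1-z^{M-s};M>s].$$

If $|z|\le1$, the right side has modulus at most $2$. If $z\in S$ and $|z|>1$, write it as

$$\mathbf P(M>s)+\mathbf E[z^{M-s};M\le s]-z^{-s}\mathbf Ez^M,$$

which has modulus at most $4$. Thus

$$|(1-z)W_s(z)|\le\frac8{cn}\qquad(z\in S,\ 0\le s\le t).\tag{5}$$

*Part (i).* The numerical range of $Z$ lies in $S$. By [3], for any polynomial $p$, the norm $\|p(Z)\|$ is at most $1+\sqrt2$ times the maximum of $|p|$ on the numerical range. So (5) gives $\|\alpha AW_s(Z)\|\le20/(cn)$. Multiply (2) by $A$ and use the orthogonality of its terms.

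*Part (ii).* The set $S$ contains $\mathbb D$, and its interior contains $1-\alpha\Lambda_L$. Since $N/n\to c$ in probability, both $\mathbf EM/n$ and $n^{-1}\sum_s\mathbf P(M>s)^2$ tend to $c$. Hence $t\sum_sw_s^2\to1/c$, and Lemma 7 applies by (5). ∎

## B Proofs for Section 4

### B.1 Excursions and Green's functions

For compact $E$, let $K=\mathbb D\cup E$ and let $\Omega$ be the unbounded component of $\mathbb C\setminus K$. Let $\beta$ be planar Brownian motion and $\tau$ its hitting time of $K$. For $|z|>1$, put

$$g(z)=\log|z|-\mathbf E_z\log|\beta_\tau|.\tag{6}$$

On $\Omega$ this is the Green's function with pole at infinity, and elsewhere it is zero. The following facts are standard.

**Lemma 8.** *(i) Started at $z$ with $|z|>1$, the process $X$ avoids $E$ with probability $g(z)/\log|z|$.*

*(ii) If $1\notin E$, then $g$ extends harmonically across the unit circle near $1$, and*

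$$\eta(E)=\lim_{z\to1,\ |z|>1}\frac{g(z)}{\log|z|}=\partial_xg(1).$$

*This is positive if and only if the points outside $\mathbb D$ close to $1$ belong to $\Omega$.*

*Proof.* Up to a time change, $X$ is the Doob transform by $\log|z|$ of Brownian motion killed on $\mathbb D$. It therefore hits $E$ with probability $\mathbf E_z\log|\beta_\tau|/\log|z|$, which proves (i).

If $1\notin E$, then near $1$ the function $g$ is harmonic outside $\mathbb D$ and vanishes on the circle. Reflection gives the extension and the limit. To identify the limit with $\eta(E)$, apply (i) when $X$ first leaves a small disc about $1$, and shrink the disc. Finally, near $1$ and outside $\mathbb D$, the function $g$ is either identically zero or positive. In the second case, Hopf's lemma gives $\partial_xg(1)>0$. ∎

### B.2 Proof of Theorem 2

**Lemma 9.** *Let $E$ be compact and symmetric with $1\notin E$, and let $0<\eta'<\eta(E)$. There is a real polynomial $Q$ with*

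$$Q(1)=1,\qquad|Q|<1\text{ on }K\setminus\{1\},\qquad Q'(1)\ge\eta'\deg Q .$$

*Proof.* Let $r=\min\{1,\operatorname{dist}(1,E)/2\}$ and $J=\partial\mathbb D\cup E$. The constants $c_0,C_0>0$ below depend only on $E$.

*Step 1: a polynomial that peaks at $1$.* The function $\psi(z)=r/(r+3(1-z))$ satisfies $\psi(1)=1$, $\psi'(1)>0$, and $|\psi|\le1/5$ on $E$. On the unit circle,

$$|\psi(z)|^{-2}=1+(3/r+9/r^2)|z-1|^2 .$$

By Lemma 8, the pole $1+r/3$ lies in $\Omega$. By Runge's theorem, $\psi$ is a uniform limit of polynomials on a neighbourhood of $K$. By symmetry we may take them real, and we may normalize them to equal $1$ at $1$.

Let $Q_0$ be a sufficiently close approximant. Then $Q_0'(1)>0$. The function $\log|Q_0(e^{i\varphi})|$ is even, vanishes at $0$, and has negative second derivative on a fixed interval about $0$. On the rest of $J$, $|Q_0|$ is bounded by a constant less than one. Hence

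$$\log|Q_0(z)|\le-c_0|z-1|^2\qquad(z\in J).\tag{7}$$

*Step 2: a polynomial with the right derivative.* Fix $\eta''\in(\eta',\eta(E))$. Since $X_u\to\infty$, a path that avoids $E$ stays at positive distance from it. So for some $\delta\in(0,r)$, the closed $\delta$-neighbourhood $E'$ of $E$ has $\eta(E')>\eta''$. In this step, $g$ and $\Omega$ refer to $K'=\mathbb D\cup E'$.

The Fekete polynomials $q_k$ of $K'$ have degree $k$ and zeros in $K'$. Normalized to have maximum modulus one on $K'$, they satisfy $k^{-1}\log|q_k|\to g$ locally uniformly in $\Omega$ [13, Section 5.5]. Put $p(z)=q_k(z)\overline{q_k(\bar z)}$ and $m=2k$. Then $p$ is real, $|p|\le1$ on $K'$, and $m^{-1}\log|p|\to g$ in $\Omega$. These functions are harmonic, so their derivatives converge too.

For $0<h<\min(\delta,r/2)$, let $Q_1(z)=p(z+h)/p(1+h)$. The arc $\{e^{i\varphi}+h:|\varphi|\le r/2\}$ lies in $\Omega$. As $h\to0$, reflection shows that $g(e^{i\varphi}+h)\to0$ in $C^2[-r/2,r/2]$ and $\partial_xg(1+h)\to\eta(E')$. Given $\epsilon>0$, we can thus take $h$ small and then $m$ large to obtain

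$$Q_1'(1)\ge\eta''m,\qquad\frac{d^2}{d\varphi^2}\log|Q_1(e^{i\varphi})|\le\epsilon m\ \ (|\varphi|\le r/2),\qquad\log|Q_1|\le\epsilon m\ \text{ on }K .$$

The last bound uses $|p(1+h)|\ge1$, the inclusion $E+h\subset E'$, and $|p(z+h)|\le(1+h)^m$ on $\mathbb D$. Since $\log|Q_1(e^{i\varphi})|$ is even and vanishes at $0$, it follows that

$$\log|Q_1(z)|\le C_0\epsilon m|z-1|^2\qquad(z\in J).\tag{8}$$

*Step 3: the product.* Let $Q=Q_1Q_0^{\ell}$ with $\ell=\lfloor C_0\epsilon m/c_0\rfloor+1$. By (7), (8) and the maximum principle, $|Q|<1$ on $K\setminus\{1\}$. Moreover $Q'(1)\ge\eta''m$ and $\deg Q=m+\ell\deg Q_0$. For small $\epsilon$ and large $m$, the ratio of these is at least $\eta'$. ∎

**A rule for compact $E$.** Take $Q$ from Lemma 9, and write $m=\deg Q$ and $q=Q'(1)$. For $t\ge m$, let $n=\lfloor t/m\rfloor$ and take as weights the coefficients of

$$W=\frac1n\sum_{k=0}^{n-1}Q^k=\frac{1-Q^n}{n(1-Q)} .\tag{9}$$

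Let $U=\{|Q|<r_0\}$, where $\max_E|Q|<r_0<1$. Since $q\neq0$, the ratio $(1-z)/(1-Q(z))$ is bounded on $\mathbb D\cup U$. So $|(1-z)W(z)|=O(1/t)$ there.

For $|y|\le\pi n$ we have $|W(e^{iy/n})|\le\min(1,C/|y|)$, and $W(e^{iy/n})\to(e^{iqy}-1)/(iqy)$. Parseval's identity and dominated convergence give

$$n\sum_sw_s^2\to\frac1{2\pi}\int_{\mathbb R}\frac{|e^{iqy}-1|^2}{q^2y^2}\,dy=\frac1q .$$

Hence Lemma 7 applies to (9) with $\kappa=m/q\le1/\eta'$.

**Part (i).** Replacing $(A,b_t)$ by $(\alpha A,\alpha b_t)$ leaves $V_P$ unchanged, so we may assume $\alpha=1$. Write $1-\Lambda$ as an increasing union of compact symmetric sets $E_j$. Then $\eta(E_j)\ge\eta$, so for each $j$ there is a rule (9) with constant $\kappa_j\le1/\eta+1/j$.

Let $\mathcal P_j$ contain the instances for which $d,\|Z\|,V_P\le j$ and the eigenvalues of $Z$ lie in $E_j$. By Lemma 7, there are times $t_1<t_2<\cdots$ such that the $j$th rule satisfies

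$$t\,\varepsilon_t(P)\le\kappa_jV_P+1/j\qquad(t\ge t_j,\ P\in\mathcal P_j).$$

Use the $j$th rule for $t_j\le t<t_{j+1}$. Each $P\in\mathcal P(\Lambda)$ belongs to $\mathcal P_j$ for all large $j$, which proves (i).

**Part (ii).** The compact symmetric sets

$$E_j=\{1/j\le|z-1|\le j\}\setminus\{\operatorname{Re}z>1,\ 0<|\operatorname{Im}z|<1/j\}$$

increase to $\mathbb C\setminus\{1\}$. The removed strips lead from $1$ to infinity, so $\eta(E_j)>0$ by Lemma 8. Repeat the construction with any resulting constants $\kappa_j<\infty$. Take $t_j$ so large that also $\kappa_j\le\omega_t$ for all $t\ge t_j$. ∎

### B.3 Proof of Theorem 3

Define the rescaled weights $f_t(x)=t\,w_{\lceil tx\rceil}$ for $0<x\le1$.

**Lemma 10.** *Let $E\subset\mathbb C\setminus\{1\}$ be a countable union of compact sets. Suppose that, along a sequence of times $t\to\infty$,*

- *$\sum_sw_s^2=O(1/t)$,*
- *$W(z)$ is bounded for each fixed $z\in E$, and*
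- *$f_t\to f$ weakly in $L^2(0,1)$.*

*Then $\int f=1$, and $f=0$ almost everywhere on $(\eta(E),1)$.*

*Proof.* We have $\int f_t=1-w_0\to1$. Since $\eta(E)$ is the infimum of $\eta$ over compact subsets of $E$, we may assume that $E$ is compact.

By Cauchy–Schwarz, $\sum_s|w_s|\le C$ for a constant $C$. The subharmonic functions

$$u_t(z)=t^{-1}\log^+(|W(z)|/C)$$

therefore satisfy $0\le u_t\le\log^+|z|$. They tend to zero at every point of $K$.

Outside $\mathbb D$, the function $u_t-\log|z|$ is subharmonic and nonpositive. Optional stopping, Fatou's lemma and (6) give

$$u_t(z)\le g(z)+k_t(z),\qquad k_t(z)=\mathbf E_zu_t(\beta_\tau).$$

The $k_t$ are harmonic off $K$, satisfy $0\le k_t\le\log|z|$, and tend to zero pointwise by bounded convergence. After reflection across the circle, they are harmonic and uniformly bounded on a fixed neighbourhood of $1$. Their gradients thus tend to zero uniformly near $1$, so $k_t(z)=o(1)\log|z|$ there.

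Take $z=e^{y/t}$ with $\operatorname{Re}y>0$. Lemma 8 gives $\limsup_t t\,u_t(e^{y/t})\le\eta(E)\operatorname{Re}y$. On the other hand, weak convergence gives

$$W(e^{y/t})\to\hat f(y):=\int_0^1f(x)e^{xy}\,dx\qquad(y\in\mathbb C).$$

Together with $|W|\le C$ on $\mathbb D$, this shows that

$$|\hat f(y)|\le C\exp\big(\eta(E)\max(\operatorname{Re}y,0)\big)\qquad(y\in\mathbb C).$$

By the Paley–Wiener–Schwartz theorem [6, Theorem 7.3.1], a function whose transform obeys this bound is supported in $[0,\eta(E)]$. ∎

We now prove the theorem. Its hypothesis says that $W(z)\to0$ for each $z\in1-\alpha\Lambda$. Consider any sequence of times along which $t\,\varepsilon_t(P)\to\ell<\infty$. The identity

$$w_sI=W_s(Z)-ZW_{s+1}(Z)\qquad(0\le s\le t),\tag{10}$$

multiplied by $\Sigma^{1/2}\ne0$ and combined with (3), gives $\sum_sw_s^2=O(1/t)$.

Put $G_t(x)=t\alpha W_{\lceil tx\rceil}(Z)\Sigma^{1/2}$ on $(0,1]$, and $G_t=0$ elsewhere. By (3), $\|G_t\|_{L^2}^2\le t\,\varepsilon_t(P)$. Pass to a subsequence along which $f_t\to f$ and $G_t\to G$ weakly. By (10),

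$$\alpha f_t(x)\Sigma^{1/2}=G_t(x)-ZG_t(x+1/t)\qquad(0<x\le1).\tag{11}$$

The shift does not affect weak limits, so $G=fA^{-1}\Sigma^{1/2}$.

By Lemma 10, $f$ has integral one and vanishes outside $[0,\eta]$. This forces $\eta>0$, and Cauchy–Schwarz gives

$$\ell\ge\|G\|_{L^2}^2=V_P\|f\|_{L^2}^2\ge V_P/\eta .$$

If $\ell=V_P/\eta$, both inequalities are equalities. Then $f=\mathbf 1_{[0,\eta]}/\eta$ and $\|G_t\|_{L^2}\to\|G\|_{L^2}$, so $G_t\to G$ strongly. By (11), $f_t\to f$ in $L^2$, and hence in $L^1$. Every subsequence has a further subsequence with this property, which proves the last assertion. ∎

### B.4 Proof of Theorem 4

If $\eta>0$, the rules (9) and the normal case of Lemma 7 give $\limsup t\Delta_t\le1/\eta'$ for every $\eta'\in(0,\eta)$. It remains to prove the lower bound.

For $\lambda\in\Lambda$, let $P_\lambda$ be an instance with $A=\operatorname{rot}(\lambda)$, $b=0$ and $\Sigma=|\lambda|^2I/2$, started at a unit vector. Then $V_{P_\lambda}=1$. Fix $t$, and let $\Gamma_\lambda=(\mathbf E\langle e_r,e_s\rangle)_{0\le r,s\le t}$. With $z=1-\alpha\lambda$, every $w\in\mathbb R^{t+1}$ satisfies

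$$w^\top\Gamma_\lambda w=|W(z)|^2+|1-z|^2\sum_{s=1}^t|W_s(z)|^2 .$$

This equals $\varepsilon_t(P_\lambda)$ when the weights sum to one. The matrix $\Gamma_\lambda$ is continuous in $\lambda$, and it is positive definite by (10).

Let $\mathcal C$ be the convex hull of these matrices, which is compact. The minimax theorem gives

$$v_t:=\min_{\sum w_s=1}\ \max_{\lambda\in\Lambda}\ w^\top\Gamma_\lambda w=\max_{\Gamma\in\mathcal C}\ \min_{\sum w_s=1}w^\top\Gamma w .$$

Write a maximizer as a finite convex combination $\Gamma=\sum_i\nu_i\Gamma_{\lambda_i}$. Form the direct sum of $\lfloor n\nu_i\rfloor$ independent copies of each $P_{\lambda_i}$, and multiply the initial vector and the noise by $n^{-1/2}$. This instance is among those defining $\Delta_t$.

As $n\to\infty$, the random Gram matrix $\hat\Gamma$ of its errors $e_0,\dots,e_t$ tends to $\Gamma$ almost surely. The squared distance from $\theta_*$ to the affine hull is $\min_{\sum w_s=1}w^\top\hat\Gamma w$. This tends to $v_t$, because $\Gamma$ is positive definite. By Fatou's lemma, $\Delta_t\ge v_t$.

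Finally, consider the rule that attains $v_t$ for each $t$. Along any sequence on which $tv_t$ is bounded, it has $W\to0$ on $1-\alpha\Lambda$. The argument of Section B.3, applied along that sequence to any one $P_\lambda$, gives $\liminf tv_t\ge1/\eta$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5

**Part (i).** Here $1-\alpha\Lambda=\{\operatorname{Re}z<1,\ |z-1|\le a\}$. Let $E$ be its closure, and define $K$ and $g$ as in Section B.1. Every point of $E$ is the vertex of a small open cone contained in $1-\alpha\Lambda$. By the strong Markov property, a path that hits $E$ at a positive time almost surely hits $1-\alpha\Lambda$. So $\eta=\eta(E)$, which also proves the assertion about imaginary eigenvalues.

By Lemma 8(i), $\eta=\lim_{u\downarrow0}\mathbf E[g(X_u)/R_u]$. Near $1$, the set $K$ coincides with $\{\operatorname{Re}z\le1\}$. Reflection therefore gives

$$g(z)=\partial_xg(1+)\,(\operatorname{Re}z-1)^++O(|z-1|^2).$$

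Now $\operatorname{Re}X_u-1=R_u+O(R_u^2+Y_u^2)$, and $(R_u^2+Y_u^2)/R_u\to0$ in probability by scaling. Since $0\le g(X_u)/R_u\le1$, we obtain $\eta=\partial_xg(1+)$.

*Large $a$.* For $a\ge2$ we have $K=E$. Put $\zeta=(z-1)/a$. The map $(1+i\zeta)/(1-i\zeta)$ sends the exterior of $E$ to the sector $0<\arg<3\pi/2$, and sends $\infty$ to $-1$. Its power $v$ of order $2/3$ maps onto the upper half-plane, so

$$g=\log\left|\frac{v-e^{-2\pi i/3}}{v-e^{2\pi i/3}}\right| .$$

At $z=1+x$ we have $v=e^{i\varphi}$ with $\varphi=\frac43\arctan(x/a)$. Thus

$$g(1+x)=\log\frac{\sin(\pi/3+\varphi/2)}{\sin(\pi/3-\varphi/2)}=\frac{4x}{3\sqrt3\,a}+O(x^3).$$

This gives the stated value. Since $\eta$ is nonincreasing in $a$, it is positive for all $a$.

*Small $a$.* Let $h(z)=\log|z|-g(z)=\mathbf E_z\log|\beta_\tau|$. This function is harmonic in $\operatorname{Re}z>1$ and continuous up to the boundary. It satisfies $0\le h\le a^2/2$, because $|z|^2\le1+a^2$ on $K$. Poisson's formula and monotone convergence give

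$$1-\eta=\lim_{x\downarrow0}\frac{h(1+x)}x=\frac1\pi\int_{\mathbb R}\frac{h(1+iy)}{y^2}\,dy .$$

For $|y|\le a$ we have $h(1+iy)=\frac12\log(1+y^2)$. This range contributes $a/\pi+O(a^3)$, and at most $a/\pi$. The range $|y|>a$ contributes

$$\frac a\pi\int_{|s|>1}\frac{h(1+ias)}{a^2}\,\frac{ds}{s^2}\le\frac a\pi .\tag{12}$$

Hence $\eta\ge1-2a/\pi$.

Fix $|s|>1$. The point $1+ias$ is within $a^2s^2/2$ of $\mathbb D$, and at distance at least $a(|s|-1)$ from $E$. So the probability that Brownian motion started there hits $E$ before $\mathbb D$ tends to zero with $a$. It follows that $h(1+ias)=o(a^2)$. By dominated convergence, the left side of (12) is $o(a)$.

**Part (ii).** The law of $\arg(R_u+iY_u)$ does not depend on $u$ and has full support in $(-\pi/2,\pi/2)$. By Blumenthal's zero-one law, its upper and lower limits as $u\downarrow0$ are almost surely $\pm\pi/2$. The same holds for $\arg(X_u-1)$, which differs from it by $o(1)$.

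Since $|\arg(-\lambda)|<\pi/2$, continuity implies that $X_u-1$ is a positive multiple of $-\lambda$ at arbitrarily small times. So $X$ hits $1-\alpha\Lambda$ almost surely.

**Part (iii).** The part of the open upper half-plane outside $\mathbb D$ is connected, unbounded and disjoint from $1-\alpha\Lambda$. Apply Lemma 8(ii). ∎

### C.2 Proof of Proposition 6

Take $\|e_0\|=1$ and let $z=1-\alpha\lambda$. Equation (2) holds with $A=\operatorname{rot}(\lambda)$ and the martingale differences $\xi_s=b_s-b-(A_s-A)\theta_{s-1}$. Their covariances are $v_sI$, where

$$v_s=\sigma_b^2+\sigma^2\,\mathbf E\|\theta_{s-1}\|^2 .$$

Since $\|\mathbf E\theta_s-\theta_*\|=|z|^s$, the $v_s$ grow exponentially. Hence $C=\sum_{s\ge1}1/v_s$ is finite.

For any weights, the MSE equals $|W(z)|^2+2\alpha^2\sum_{s=1}^tv_s|W_s(z)|^2$. Summing (10) over $s$ gives

$$1=W(z)+\alpha\lambda\sum_{s=1}^tW_s(z).$$

By Cauchy–Schwarz, the MSE is therefore at least $(1+|\lambda|^2C/2)^{-1}$, which depends neither on $t$ nor on the weights. ∎
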